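\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\slogcm}{\operatorname{slogcm}}

\begin{document}

\title{M-estimators for Isotonic Regression without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotic distribution at a point of isotonic M-estimators whose
loss need be neither convex nor smooth. The limit is determined by an index
$\alpha\in(1/2,1]$ which measures the roughness of the loss. For $\alpha=1$ it
is Chernoff's law. This case covers the usual redescending estimators, computed
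with any consistent scale, and the Student maximum likelihood estimator. For
$\alpha<1$ the rate has exponent $1/(5-2\alpha)$ and the limit belongs to a new
family of laws, whose tail exponents we determine. As an application we obtain
the limit of the isotonic L$_p$ estimator for every $0<p<1$. Both the rate and
the law change at $p=1/2$.
\end{abstract}

\section{Introduction}

Suppose that responses $x_1,\ldots,x_n$ are recorded at points
$0\le t_1\le\cdots\le t_n\le1$ and satisfy
\begin{equation}
x_j=\mu(t_j)+u_j, \label{model}
\end{equation}
where $\mu:[0,1]\to\mathbb{R}$ is non-decreasing and the errors are independent
copies of a variable $u$ with law $G$. Given a loss $\rho$, an \emph{isotonic
M-estimator} $\hat\mu_n$ is a minimizer of
\begin{equation}
\sum_{j=1}^n\rho\big(x_j-\phi(t_j)\big) \label{crit}
\end{equation}
over all non-decreasing functions $\phi$.

The limit law of $\hat\mu_n(t_0)$ was obtained by Brunk (1970) and Wright (1981)
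for $\rho(x)=x^2$; for $\rho(x)=|x|$ see Wang and Huang (2002). \'Alvarez and
Yohai (2012) treated even, convex, twice continuously differentiable losses with
bounded score $\psi=\rho'$. Their main theorem says that
$n^{1/3}(\hat\mu_n(t_0)-\mu(t_0))$ converges in law to a multiple of
$\slogcm(\mathbb{W}(v)+v^2)$. Here $\mathbb{W}$ is a two-sided Brownian motion
and $\slogcm$ is the slope at zero of the greatest convex minorant. This variable
has Chernoff's law, up to a factor of two. Redescending scores are explicitly
excluded from their theory.

The theory has been developed in several directions. Banerjee (2007) covers
monotone response models with a strictly concave log-likelihood. Westling and
Carone (2020) and Cattaneo, Jansson and Nagasawa (2024) cover large classes of
estimators defined as slopes of convex minorants. For least squares, Han and Kato
(2022) give Berry--Esseen bounds, and Mallick, Sarkar and Kuchibhotla (2023) allow
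very general local behavior of $\mu$. These results rest on a convex minorant or
on a min-max formula. Such formulae hold for general convex losses (see Chatterjee
and Ghoshal, 2026), but are not available without convexity. For non-convex
losses, Bach (2018) and Lim (2018) give algorithms which approximate the global
minimum of (\ref{crit}), and Bach's experiments show a large gain in robustness.
We know of no published limit law for these estimators.

In this paper we remove the convexity and the smoothness of $\rho$ from the
theorem of \'Alvarez and Yohai, together with the symmetry of the errors. For the
usual redescending losses their conclusion remains true, and it yields
efficiencies that their estimators cannot reach. For rougher losses it is false.
The non-convexity then survives in the limit, which is the minimizer of an energy
driven by fractional Brownian noise. One theorem covers both cases.

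Several ideas are borrowed from other settings. Our condition at infinity is
modeled on Huber (1967). The localization is an ``improvement of flatness''
iteration, as in the regularity theory of minimal surfaces. Uniqueness of the
limiting minimizer uses the lattice comparison of Topkis (1978), extremal boundary
conditions in the spirit of Aizenman and Wehr (1990), and a shift identity of the
kind used by Dembin, Elboim, Hadas and Peled (2024). Dembin, Elboim and Peled
(2025) study elastic surfaces in fractional Brownian disorder. In parametric
problems, fractional Brownian limits caused by cusps go back to Prakasa Rao
(1968), and nonstandard rates for linear L$_p$ regression are described by Lai and
Lee (2005).

Section \ref{sec:loss} gives the conditions on the loss, and Section \ref{sec:ad}
contains the main results. Section \ref{sec:scale} allows an estimated scale.
Section \ref{sec:ex} treats the Student likelihood and the L$_p$ losses. The
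proofs are collected in Section \ref{sec:app}.

\section{Isotonic M-Estimators with a General Loss\label{sec:loss}}

Throughout, $\rho:\mathbb{R}\to[0,\infty)$ is continuous. Put
\[
\ell(u,\theta)=\rho(u-\theta)-\rho(u),\qquad M(\theta)=\E\,\ell(u,\theta),
\]
and let $\omega(u,J)$ be the oscillation of $\ell(u,\cdot)$ over an interval $J$
of length $|J|$. We make three assumptions.

\begin{description}
\item[B1] There is a continuous even function $\Lambda\ge1$, non-decreasing on
$[0,\infty)$, such that $\Lambda(\theta+1)/\Lambda(\theta)\to1$ as
$\theta\to\infty$ and
\[
\E\sup_\theta\frac{|\ell(u,\theta)|}{\Lambda(\theta)}<\infty,\qquad
\E\liminf_{|\theta|\to\infty}\frac{\ell(u,\theta)}{\Lambda(\theta)}>0.
\]

\item[B2] $M(\theta)>0$ for $\theta\ne0$, and $M(\theta)=A\theta^2/2+o(\theta^2)$
as $\theta\to0$, with $A>0$.

\item[B3] There is a function $w$, regularly varying at zero with index
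$\alpha\in(1/2,1]$, with the following properties.

(i) For all real $x,y$, as $\varepsilon\downarrow0$,
\[
\operatorname{var}\{\ell(u,\varepsilon x)-\ell(u,\varepsilon y)\}
/w(\varepsilon)^2\to|x-y|^{2\alpha}.
\]

(ii) $\E\,\omega(u,J)^2\le Cw(|J|)^2$ for all intervals $J$ in a neighborhood of
zero.

(iii) With $\omega_\varepsilon=\omega(u,[-\varepsilon,\varepsilon])$, for every
$\eta>0$,
\[
\E\big[\omega_\varepsilon^2\,1\{\omega_\varepsilon>\eta\,
w(\varepsilon)^2/\varepsilon^2\}\big]=o(w(\varepsilon)^2).
\]
\end{description}

Conditions B1 and B2 identify $\mu$. In B3, part (i) defines the roughness index
and part (iii) is a Lindeberg condition. None of the examples below requires the
errors to have a moment of positive order. If $\rho$ is non-decreasing in $|x|$,
the minimum of (\ref{crit}) is attained, because $\phi$ may be confined to the
range of the data. The minimizer need not be unique, and our results apply to any
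measurable choice.

\section{Asymptotic Distribution\label{sec:ad}}

Fix $t_0\in(0,1)$. The observation points may depend on $n$. They may also be
random, provided they are independent of the errors. Let $H_n$ be their empirical
distribution function.

\begin{description}
\item[B4] The trend $\mu$ and a distribution function $H$ are differentiable at
$t_0$, with $\mu_0'=\mu'(t_0)>0$ and $h=H'(t_0)>0$. Moreover
$\sup_t|H_n(t)-H(t)|=o_P(\delta_n)$, where $\delta_n\to0$ satisfies
\begin{equation}
nhA^2\delta_n^5\sim\mu_0'\,w(\delta_n)^2. \label{delta}
\end{equation}
\end{description}

By regular variation, (\ref{delta}) determines $\delta_n$ up to asymptotic
equivalence, and $\delta_n=n^{-1/(5-2\alpha)+o(1)}$. Put
\[
m_n=nh\delta_n/\mu_0',\qquad a_n=Am_n\delta_n^2.
\]
From now on $\hat\mu_n$ is any non-decreasing estimator at which (\ref{crit}) is
within $o_P(a_n)$ of its infimum. Its rescaled version is
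\[
\hat f_n(s)=\delta_n^{-1}\big\{\hat\mu_n(t_0+\delta_ns/\mu_0')-\mu(t_0)\big\}.
\]
We call $1,2,4,\ldots$ the \emph{dyadic} numbers. The first result localizes the
estimator.

\begin{lemma}\label{lem:loc}
Assume B1--B4. There is $\gamma>0$ such that
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\Prob\Big(\sup_{|s|\le r}|\hat f_n(s)-s|
\le\frac r4\ \text{ for all dyadic }r\in[k,\gamma/\delta_n]\Big)=1.
\]
\end{lemma}

We now describe the limit. Let $\mathcal{B}_R$ be the set of functions on
$\mathbb{R}$ with support in $[-R,R]$ and total variation at most $R$, with the
$L^2$ metric. Let $\GG$ be the centered Gaussian process on
$\bigcup_R\mathcal{B}_R$ such that
\begin{equation}
\GG(0)=0,\qquad \E\{\GG(e)-\GG(\bar e)\}^2=\int|e(s)-\bar e(s)|^{2\alpha}ds.
\label{field}
\end{equation}
It exists because its covariance is $\int\Gamma(e(s),\bar e(s))ds$, where
\[
\Gamma(x,y)=\tfrac12\big(|x|^{2\alpha}+|y|^{2\alpha}-|x-y|^{2\alpha}\big)
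\]
is the covariance of fractional Brownian motion. We use a version which is
continuous on every $\mathcal{B}_R$; see Section \ref{pf:limit}. Write
$\iota(s)=s$. For a compact interval $I$ and a non-decreasing $f$ define
\[
\cE_I(f)=\frac12\int_I(f(s)-s)^2ds+\GG\big((f-\iota)1_I\big).
\]
A non-decreasing $f:\mathbb{R}\to\mathbb{R}$ is a \emph{ground state} if
$f(s)/s\to1$ as $|s|\to\infty$ and, for all $a<b$, $f$ minimizes $\cE_{[a,b]}$
among the non-decreasing functions with values in $[f(a),f(b)]$.

\begin{theorem}\label{th:limit}
Let $1/2<\alpha\le1$.

(i) Almost surely a ground state exists, and it is unique apart from its values at
jumps. Its right-continuous version $f_\alpha$ is almost surely continuous at each
fixed point. The process $f_\alpha(s)-s$ is stationary, and $Z_\alpha=f_\alpha(0)$
is symmetric.

(ii) $Z_1$ has the law of $2^{-1/3}\slogcm(\mathbb{W}(v)+v^2)$.

(iii) There are $c,C>0$ such that, for all large $x$,
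\[
\exp(-Cx^{5-2\alpha})\le\Prob(|Z_\alpha|>x)\le\exp(-cx^{5-2\alpha}).
\]
\end{theorem}

By (iii), no two of the laws of the $Z_\alpha$ are related by a change of location
and scale. Our main result is the following.

\begin{theorem}\label{th:main}
Assume B1--B4. Then the finite-dimensional distributions of $\hat f_n$ converge to
those of $f_\alpha$. In particular,
\[
\delta_n^{-1}\big(\hat\mu_n(t_0)-\mu(t_0)\big)\Rightarrow Z_\alpha.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\rho$ be locally absolutely continuous with derivative $\psi$. Suppose that
$0<\E\psi^2(u)<\infty$ and that $\E\{\psi(u-\theta)-\psi(u)\}^2\to0$ as
$\theta\to0$. Assume B1 and B2. Then B3 holds with
$w(\varepsilon)^2=\varepsilon^2\E\psi^2(u)$. Under B4, where now
$\delta_n\asymp n^{-1/3}$,
\begin{equation}
\left[\frac{\mu'(t_0)\,\tau^2}{2H'(t_0)}\right]^{-1/3}n^{1/3}
\big(\hat\mu_n(t_0)-\mu(t_0)\big)\Rightarrow\slogcm\big(\mathbb{W}(v)+v^2\big),
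\label{chernoff}
\end{equation}
with $\tau^2=\E\psi^2(u)/A^2$.
\end{corollary}

\begin{remark}
Corollary \ref{cor} contains Theorem 1 of \'Alvarez and Yohai (2012), read with
$\psi'$ bounded, as in their proof. In their setting B1 holds with
$\Lambda(\theta)=1+|\theta|$, and $M$ is convex with $M'(0)=0$ and
$M''(0)=\E\psi'(u)>0$. The arXiv version of that theorem shows $H'(t_0)$ as a
factor inside the bracket. It should be a divisor, in agreement with equation
(2.3) of Banerjee (2007).
\end{remark}

\begin{remark}
The results concern global minimizers of (\ref{crit}), exact or approximate, and
not arbitrary stationary points. They do not cover losses with jumps, for which
typically $\alpha=1/2$, or points with $\mu'(t_0)=0$.
\end{remark}

\section{Redescending M-Estimators with an Estimated Scale\label{sec:scale}}

In practice the residuals in (\ref{crit}) are divided by a preliminary scale
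$\hat\sigma_n$, which may be computed from the same data. We allow this under the
following condition.

\begin{description}
\item[B5] The loss is even, $\rho(0)=0$, and $\psi=\rho'$ is Lipschitz with
$x\psi'(x)$ essentially bounded. The score $\psi$ is non-negative on $[0,\infty)$
and non-increasing on some half-line $[k_0,\infty)$, $k_0>0$. The errors have a
symmetric density $g$.
\end{description}

The Huber, bisquare, Hampel, Andrews, Welsch and Cauchy losses are all of this
type.

\begin{theorem}\label{th:scale}
Assume B5 and $\hat\sigma_n\to\sigma_0\in(0,\infty)$ in probability. Suppose that
B2 and B4 hold for the loss $\rho(\cdot/\sigma_0)$, with
$\delta_n\asymp n^{-1/3}$. Let $\hat\mu_n$ minimize
$\sum_j\rho((x_j-\phi(t_j))/\hat\sigma_n)$, up to $o_P(1)$, over the
non-decreasing functions $\phi$. Then (\ref{chernoff}) holds with
\[
\tau^2=\sigma_0^2\,\frac{\E\psi^2(u/\sigma_0)}{[\E\psi'(u/\sigma_0)]^2}.
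\]
\end{theorem}

\begin{remark}
Theorem 2 of \'Alvarez and Yohai (2012) requires a monotone score and
$\hat\sigma_n-\sigma_0=o_P(n^{-1/3})$. Here consistency of $\hat\sigma_n$ is
enough.
\end{remark}

\begin{remark}\label{rem:unimodal}
If $g$ is non-increasing on $[0,\infty)$, then B2 reduces to
$\E\psi'(u/\sigma_0)>0$. Indeed, taking $\sigma_0=1$, we have
$M''(0)=\E\psi'(u)$ and, for $\theta\ge0$,
\[
M'(\theta)=\int_0^\infty\psi(x)\{g(x-\theta)-g(x+\theta)\}dx\ge0.
\]
\end{remark}

\section{Examples\label{sec:ex}}

\begin{example}\label{ex:student}
Let the errors be Student with $\nu>0$ degrees of freedom and take
$\rho(x)=\frac{\nu+1}2\log(1+x^2/\nu)$, so that $\hat\mu_n$ is the maximum
likelihood estimator. Condition B5 holds, and $\E\psi'(u)$ and $\E\psi^2(u)$ both
equal the Fisher information $\mathcal{I}=(\nu+1)/(\nu+3)$. Hence, under B4,
(\ref{chernoff}) holds with $\tau^2=1/\mathcal{I}$.

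For any other bounded Lipschitz score $\psi_1$, with constant $\tau_1^2$,
integration by parts shows that $1/(\mathcal{I}\tau_1^2)$ is the squared cosine of
the angle between $\psi_1$ and $\psi$ in $L^2(G)$. The monotone functions form a
closed set, invariant under scalar multiplication, which does not contain $\psi$.
So $\mathcal{I}\tau_1^2$ is bounded away from one over the monotone scores. Feng,
Kao, Xu and Samworth (2024) study this cost of convexity in linear regression.
\end{example}

\begin{example}\label{ex:lp}
Let $\rho(x)=|x|^p$ with $0<p<1$. Suppose that the errors have a symmetric
Lipschitz density $g$ which is non-increasing on $[0,\infty)$. Put
\[
A=-2p\int_0^\infty x^{p-1}g'(x)dx,\qquad D=\frac{\mu_0'}{hA^2},
\]
and, for $p<1/2$, $c_p=\int(|z-1|^p-|z|^p)^2dz$. Conditions B1--B3 are checked in
Section \ref{pf:lp}. Under B4, Theorem \ref{th:main} gives the following.
\[
\begin{array}{ccc}\hline
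p & \delta_n & \text{limit}\\ \hline
1/2<p<1 & \big(Dp^2\,\E|u|^{2p-2}/n\big)^{1/3} & Z_1\\[3pt]
p=1/2 & \big(Dg(0)\log n/(6n)\big)^{1/3} & Z_1\\[3pt]
0<p<1/2 & \big(Dg(0)c_p/n\big)^{1/(4-2p)} & Z_{p+1/2}\\ \hline
\end{array}
\]
Thus the cube root rate is lost at $p=1/2$, and Chernoff's law is lost below it,
even for normal errors and a linear trend.
\end{example}

\section{Appendix\label{sec:app}}

\subsection{Notation and auxiliary results}

The letters $c,C$ denote positive constants which may change from line to line.
Let $\cF(I,J)$ be the set of non-decreasing functions from $I$ to $J$. Put
\[
\cF_r=\cF([-r,r],[-2r,2r]),\qquad Q_r(f)=\frac12\int_{-r}^r(f-\iota)^2,\qquad
\cE_r=\cE_{[-r,r]}.
\]
Besides Dudley's entropy bound, Borell's inequality and Potter's bounds, we use
the following results. The first three are Theorems 2.7.5, 2.14.2 and 2.11.9 of
van der Vaart and Wellner (1996). The last is Lemma 2.6 of Kim and Pollard (1990).

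\begin{description}
\item[T1] For every probability measure $P$ on $\mathbb{R}$, the monotone
functions with values in $[0,1]$ can be covered by $\exp(C/\varepsilon)$ brackets
of $L^2(P)$ size $\varepsilon$, where $C$ is universal.

\item[T2] Let $\xi_1,\ldots,\xi_N$ be i.i.d., and let a class of functions
$\varphi$ have an envelope of $L^2$ norm at most $b$ and $L^2$ bracketing numbers
$N_{[\,]}$. Then
\[
\E\sup_\varphi\Big|\sum_i\{\varphi(\xi_i)-\E\varphi(\xi_i)\}\Big|\le
Cb\sqrt N\int_0^1\sqrt{1+\log N_{[\,]}(\varepsilon b)}\,d\varepsilon.
\]

\item[T3] For each $n$ let $Y_{nj}$ be independent processes on a totally bounded
semimetric space $(\cF,d)$, and let $\|\cdot\|$ be the supremum norm. Let
$N_n(\varepsilon)$ be the least size of a partition of $\cF$ on each cell of which
the expected squared oscillations of the $Y_{nj}$ sum to at most $\varepsilon^2$.
Suppose that, for all $\eta>0$ and $\eta_n\downarrow0$,
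\begin{gather*}
\sum_j\E\|Y_{nj}\|1\{\|Y_{nj}\|>\eta\}\to0,\qquad
\int_0^{\eta_n}\sqrt{\log N_n(\varepsilon)}\,d\varepsilon\to0,\\
\sup_{d(f,\bar f)<\eta_n}\sum_j\E\{Y_{nj}(f)-Y_{nj}(\bar f)\}^2\to0.
\end{gather*}
Then $\sum_j(Y_{nj}-\E Y_{nj})$ is asymptotically tight in $\ell^\infty(\cF)$.

\item[T4] A continuous Gaussian process on a compact metric space, whose
increments between distinct points have positive variance, almost surely has a
unique minimizer.
\end{description}

For non-decreasing $f$ we have
\begin{equation}
\frac12\int_{s-d}^{s+d}(f-\iota)^2\ge\frac{d^3}6,\qquad\text{where }d=|f(s)-s|.
\label{triangle}
\end{equation}
Indeed, if $f(s)=s+d$ then $f(s+y)-(s+y)\ge d-y$ for $0\le y\le d$, and the other
case is symmetric.

Call a non-decreasing $f$ \emph{$r$-flat} if $|f-\iota|\le r/4$ on $[-r,r]$. Given
a functional $F$ on $\cF_r$, call $f\in\cF_r$ \emph{$\varepsilon$-minimal for $F$}
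if $F(f)\le F(\bar f)+\varepsilon$ for every $\bar f\in\cF_r$ with values in
$[f(-r),f(r)]$. Put $c_0=10^{-4}$. The next lemma takes the place of the min-max
formula.

\begin{lemma}\label{lem:half}
Suppose that $|F-Q_r|\le\Delta$ on $\cF_r$, and that $f$ is $r$-flat and
$\varepsilon$-minimal for $F$. Then
\[
\sup_{|s|\le r/2}|f(s)-s|^3\le6(2\Delta+\varepsilon).
\]
In particular, $f$ is $r/2$-flat if $\max(\Delta,\varepsilon)\le c_0r^3$.
\end{lemma}

\noindent\textbf{Proof.} Let $\bar f(s)$ be the point of $[f(-r),f(r)]$ nearest to
$s$. Then $|\bar f-\iota|\le|f-\iota|$ on $[-r,r]$, and flatness gives
$\bar f=\iota$ on $[-3r/4,3r/4]$. Therefore
\[
\frac12\int_{-3r/4}^{3r/4}(f-\iota)^2\le Q_r(f)-Q_r(\bar f)\le2\Delta+\varepsilon.
\]
Now apply (\ref{triangle}), in which $d\le r/4$. The last assertion holds because
$18c_0<8^{-3}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:loc}\label{pf:loc}}

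By conditioning and passing to subsequences, we may take the design to be
deterministic, here and in the proofs of Theorems \ref{th:main} and
\ref{th:scale}. Write $\delta=\delta_n$ and $s_j=\mu_0'(t_j-t_0)/\delta$. Let
$\nu_n$ give mass $1/m_n$ to each $s_j$. Define
\begin{align*}
\mu_n(s)&=\delta^{-1}\{\mu(t_0+\delta s/\mu_0')-\mu(t_0)\},\\
\cE_{n,r}(f)&=\frac1{a_n}\sum_{|s_j|\le r}
\ell\big(u_j,\delta(f(s_j)-\mu_n(s_j))\big),\qquad f\in\cF_r.
\end{align*}
Replacing $\hat f_n$ on $[-r,r]$ by a non-decreasing function with values in
$[\hat f_n(-r),\hat f_n(r)]$ preserves monotonicity. Hence there is
$\varepsilon_n=o_P(1)$, not depending on $r$, such that $\hat f_n$ is
$\varepsilon_n$-minimal for $\cE_{n,r}$ whenever it is $r$-flat. By (\ref{delta}),
\begin{equation}
a_n^2\sim m_nw(\delta)^2,\qquad a_n\sim w(\delta)^2/(A\delta^2),\qquad a_n=o(n).
\label{an}
\end{equation}

\emph{Step 1: the mean.} Fix $\eta\in(0,1/32]$. By B4, if $\gamma$ is small and
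$n$ is large, then for $1\le r\le2\gamma/\delta$ and every interval
$I\subset[-r,r]$,
\begin{equation}
\sup_{|s|\le r}|\mu_n(s)-s|\le\eta r,\qquad\big|\nu_n(I)-|I|\big|\le\eta r.
\label{design}
\end{equation}
The mean of $\cE_{n,r}(f)$ is the $\nu_n$-integral of
$M(\delta(f-\mu_n))/(A\delta^2)$ over $[-r,r]$. By B2 and (\ref{design}), after
decreasing $\gamma$, this integrand is within $C\eta r^2$ of $(f-\iota)^2/2$. The
latter function has supremum and total variation at most $Cr^2$. Integration by
parts and (\ref{design}) therefore give
\begin{equation}
\sup_{f\in\cF_r}|\E\cE_{n,r}(f)-Q_r(f)|\le C\eta r^3,\qquad
1\le r\le\gamma/\delta, \label{mean}
\end{equation}
with an absolute constant $C$. In particular, the left side tends to zero for
fixed $r$.

\emph{Step 2: the fluctuations.} Fix $\beta\in(1/2,\alpha)$. Potter's bounds give
\begin{equation}
\tfrac12(x/y)^{3/2}\le w(x)/w(y)\le2(x/y)^\beta \label{potter}
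\end{equation}
for $0<x\le y$ and $y$ small. Let $1\le r\le\gamma/\delta$ with $\gamma$ small.
There are $N\le3rm_n$ indices with $|s_j|\le r$. Let $P$ be the empirical law of
these $s_j$.

By T1 we can cover $\cF_r$ by $\exp(C/\varepsilon)$ brackets $[f^-,f^+]$ with
values in $[-2r,2r]$ and $L^2(P)$ size $4r\varepsilon$. Consider the oscillation
over one bracket of the summand $\ell(u_j,\delta(f(s_j)-\mu_n(s_j)))$. By B3(ii),
(\ref{potter}) and Jensen's inequality, its second moment, averaged over $j$, is
at most
\begin{equation}
Cw(4r\delta)^2\int\Big(\frac{f^+-f^-}{4r}\Big)^{2\beta}dP\le
Cw(r\delta)^2\varepsilon^{2\beta}. \label{bracket}
\end{equation}
Each summand is bounded by $\omega(u_j,[-4r\delta,4r\delta])$, whose $L^2$ norm is
at most $Cw(r\delta)$. Both bounds persist after centering the summands. The
entropy at size $\varepsilon w(r\delta)$ is thus at most
$C\varepsilon^{-1/\beta}$, whose square root is integrable at zero.

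To apply T2 we use a variant of Le Cam's Poissonization argument. Draw $N$ of the
indices uniformly with replacement, and attach a fresh error to each draw. Given
the draws, the summands are independent and centered. By Jensen's inequality,
deleting repeated indices can therefore only decrease the expected supremum. Every
index is drawn with the same probability, which is at least $1/2$. A second use of
Jensen's inequality, over the draws, shows that the expected supremum of the
original centered sum is at most twice that of the i.i.d.\ sum. Hence T2,
(\ref{an}) and (\ref{potter}) yield
\begin{equation}
\E\sup_{\cF_r}|\cE_{n,r}-\E\cE_{n,r}|\le\frac{C\sqrt{rm_n}\,w(r\delta)}{a_n}
\le Cr^2. \label{noise}
\end{equation}
Fix $\eta$, and then $\gamma$, so that $C\eta\le c_0/2$ in (\ref{mean}). Markov's
inequality and a geometric sum give, for large $n$,
\begin{equation}
\Prob\Big(\sup_{\cF_r}|\cE_{n,r}-Q_r|>c_0r^3\text{ for some dyadic }
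r\in[k,\gamma/\delta]\Big)\le C/k. \label{allscales}
\end{equation}

\emph{Step 3: consistency.} Put $y_j=\hat\mu_n(t_j)$ and $\theta_j=y_j-\mu(t_j)$.
We claim that
\begin{equation}
\#\{j:|\theta_j|>\zeta\}=o_P(n)\qquad\text{for every }\zeta>0. \label{cons}
\end{equation}
Comparing $\hat\mu_n$ with $\mu$ gives $\sum_j\ell(u_j,\theta_j)\le o_P(n)$. Let
\[
Y_T(u)=\inf\{\ell(u,y-m)/\Lambda(y):|y|>T,\ |m|\le\sup|\mu|\}.
\]
The ratio $\Lambda(y-m)/\Lambda(y)$ is bounded and tends to one as $|y|\to\infty$,
uniformly in these $m$. By B1 and dominated convergence we can fix $T$ such that
$\E Y_T(u)=2c_1>0$.

Let $i^*$ minimize $S_i=\sum_{j=i}^n(Y_T(u_j)-c_1)$ over $1\le i\le n+1$. Read
backwards, $S_i$ is a random walk with positive drift, and $S_{i^*}\le0$. Hence
$n+1-i^*=O_P(1)$. The weights $\lambda_j=\Lambda(y_j)1\{y_j>T\}$ are
non-decreasing in $j$. With $\lambda_0=0$, summation by parts gives
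\[
\sum_{j<i^*}\lambda_j(Y_T(u_j)-c_1)
=\sum_{i<i^*}(\lambda_i-\lambda_{i-1})(S_i-S_{i^*})\ge0.
\]
For the terms with $j\ge i^*$ we use $\ell(u_j,\theta_j)\ge-\rho(u_j)$. It follows
that
\[
\sum_{y_j>T}\ell(u_j,\theta_j)\ge c_1\#\{j:y_j>T\}-O_P(1).
\]
The indices with $y_j<-T$ are handled in the same way.

On the remaining indices, round $y_j$ and $\mu(t_j)$ down to a grid of mesh
$\zeta'$. By continuity of $\rho$, B1 and dominated convergence, the resulting
change in $n^{-1}\sum\{\ell(u_j,\theta_j)-M(\theta_j)\}$ tends to zero in $L^1$ as
$\zeta'\to0$, uniformly in $n$. Both rounded sequences are monotone. So for fixed
$\zeta'$ their difference takes values in a fixed finite set, and it is constant
on each of a bounded number of intervals of indices. By the strong law, the
largest absolute sum over an interval of $n$ i.i.d.\ centered integrable variables
is $o_P(n)$. Thus $\sum_{|y_j|\le T}\{\ell(u_j,\theta_j)-M(\theta_j)\}=o_P(n)$,
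and altogether
\[
c_1\#\{j:|y_j|>T\}+\sum_{|y_j|\le T}M(\theta_j)\le o_P(n).
\]
Since $M$ is continuous and positive away from zero, (\ref{cons}) follows.

\emph{Step 4: iteration.} Let $R$ be the largest dyadic number not exceeding
$\gamma/\delta$. If $\hat f_n$ is not $R$-flat, then by monotonicity
$|\hat f_n-\iota|>R/8$ on an interval of length $R/8$ inside $[-2R,2R]$. By
(\ref{design}) this interval contains at least
$m_nR/16\ge nh\gamma/(32\mu_0')$ of the $s_j$, and at each of them
$|\theta_j|>\delta R/16\ge\gamma/32$. So, by (\ref{cons}), $\hat f_n$ is $R$-flat
with probability tending to one. If also $\varepsilon_n\le c_0$ and the event in
(\ref{allscales}) does not occur, Lemma \ref{lem:half} applies successively at
$R,R/2,R/4,\ldots$ down to $k$. This proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{th:limit}\label{pf:limit}}

\emph{Step 1: the field.} The set $\mathcal{B}_R$ is compact by Helly's theorem.
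Its elements are differences of bounded monotone functions, so by T1 its $L^2$
entropy is $O(1/\varepsilon)$. By H\"older's inequality, the canonical distance of
$\GG$ is at most $C_R\|e-\bar e\|_2^\alpha$. Since $\alpha>1/2$, Dudley's theorem
gives a version which is continuous on every $\mathcal{B}_R$. Write
$\GG_I(f)=\GG((f-\iota)1_I)$. The same entropy bound, after scaling, gives
\begin{equation}
\E\sup_{f,\bar f\in\cF(I,J)}|\GG_I(f)-\GG_I(\bar f)|\le C|I|^{1/2}|J|^\alpha.
\label{dudley}
\end{equation}
Almost surely, for all $e,\bar e$ and all intervals $I$,
\begin{equation}
\begin{gathered}
\GG(e)=\GG(e1_I)+\GG(e1_{I^c}),\\
\GG(e\vee\bar e)+\GG(e\wedge\bar e)=\GG(e)+\GG(\bar e).
\end{gathered}\label{modular}
\end{equation}
Indeed, for fixed arguments the two sides have the same covariance with every
value of $\GG$, so they agree almost surely. Continuity extends this from a
countable dense set of arguments.

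Let $\Delta(r)=\sup_{\cF_r}|\cE_r-Q_r|$. By (\ref{dudley}),
$\E\Delta(r)\le Cr^{\alpha+1/2}$, and the variances of the variables in the
supremum are at most $Cr^{2\alpha+1}$. Borell's inequality gives, for every
$\eta>0$ and all large $r$,
\[
\Prob(\Delta(r)>\eta r^3)\le2\exp(-c\eta^2r^{5-2\alpha}).
\]
Thus $\Delta(r)=o(r^3)$ almost surely along dyadic $r$. Let $K$ be the least
dyadic number such that $\Delta(r)\le c_0r^3$ for all dyadic $r>K$. Then, for
large $x$,
\begin{equation}
\Prob(K>x)\le\exp(-cx^{5-2\alpha}). \label{Ktail}
\end{equation}

A ground state $f$ is $r$-flat for all large $r$. By Lemma \ref{lem:half} it is
$K$-flat, so $|f(0)|\le K$. The law of $\GG$ is invariant under translation of
$s$, and $f\mapsto f(\cdot+a)-a$ maps ground states to ground states of the
translated field. So for each $a$ there is a variable $K_a$, distributed as $K$,
such that
\begin{equation}
|f(a)-a|\le K_a\qquad\text{for every ground state }f. \label{apriori}
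\end{equation}

\emph{Step 2: existence.} By the first identity in (\ref{modular}), a
non-decreasing $f$ with $f(s)/s\to1$ is a ground state if and only if it is
$0$-minimal for $\cE_r$ for all large dyadic $r$.

\begin{lemma}\label{lem:compact}
The following holds for almost every realization of $\GG$. Let
$\varepsilon_n\to0$. Suppose that, for each sufficiently large dyadic $r$, the
functionals $F_{n,r}$ converge to $\cE_r$ uniformly on $\cF_r$, and that $f_n$ is
$r$-flat and $\varepsilon_n$-minimal for $F_{n,r}$ for all large $n$. Then every
subsequence of $(f_n)$ has a further subsequence which converges pointwise to a
ground state.
\end{lemma}

\noindent\textbf{Proof.} By Helly's theorem, a further subsequence converges at
every point to a non-decreasing $f$, which is $r$-flat for all large dyadic $r$.
Let $\bar f\in\cF_r$ take values in $[f(-r),f(r)]$, and let $\bar f_n$ be its
truncation to $[f_n(-r),f_n(r)]$. Then $f_n\to f$ and $\bar f_n\to\bar f$ in
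$L^2[-r,r]$. Letting $n\to\infty$ in
$F_{n,r}(f_n)\le F_{n,r}(\bar f_n)+\varepsilon_n$ shows that $f$ is $0$-minimal
for $\cE_r$. Lemma \ref{lem:half} then gives
$\sup_{|s|\le r/2}|f(s)-s|^3\le12\Delta(r)=o(r^3)$, so $f(s)/s\to1$.
\hfill$\square$

\medskip
For dyadic $L$, let $f_{(L)}$ minimize $\cE_L$ over the compact set
$\cF([-L,L],[-L,L])$, and extend it by $\iota$. Comparison with $\iota$ gives
$Q_L(f_{(L)})\le\Delta(L)$. If $L>K$, then $f_{(L)}$ is $L$-flat by
(\ref{triangle}). It is optimal on every subinterval given its boundary values, so
by Lemma \ref{lem:half} it is $r$-flat for all dyadic $r\in[K,L]$. Lemma
\ref{lem:compact} now provides a ground state.

\emph{Step 3: comparison.} Let $f$ and $\bar f$ minimize $\cE_I$ over
$\cF(I,[p,q])$ and $\cF(I,[\bar p,\bar q])$ respectively, where $p\le\bar p$ and
$q\le\bar q$. Then $f\wedge\bar f$ is admissible in the first problem and
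$f\vee\bar f$ in the second. By (\ref{modular}) their energies add up to
$\cE_I(f)+\cE_I(\bar f)$, so both are minimizers. Hence $f\le\bar f$ almost
everywhere as soon as one of the two problems has a unique minimizer in $L^2(I)$.

\emph{Step 4: the effect of boundary conditions.} Let $I=[-L,L]$. For real $k$ let
$f^k$ minimize $\cE_I$ over $\cF(I,I+k)$. By T4 it is almost surely unique. Put
$v(k)=\E\,\cE_I(f^k)$, which is finite by (\ref{dudley}). Fix $k\ge1$, and let
$L\ge k$ and $0<b\le1$.

Put $y=k-L$. The function $f^{k-b}\vee y$ belongs to $\cF(I,I+k)$. On $[y,L]$ it
is at least as close to $\iota$ as $f^{k-b}$ is, so its quadratic term exceeds
that of $f^{k-b}$ by at most $k^3/6$. By (\ref{modular}),
\[
\GG_I(f^{k-b}\vee y)-\GG_I(f^{k-b})=\GG_I(y)-\GG_I(f^{k-b}\wedge y).
\]
Both functions on the right take values in $[y-b,y]$. So (\ref{dudley}) gives
\begin{equation}
v(k)-v(k-b)\le k^3/6+C\sqrt L. \label{boundary}
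\end{equation}

By (\ref{field}), the field $e\mapsto\GG(e+b1_I)-\GG(b1_I)$ has the same law as
$\GG$. In this field the function $f^k-b\in\cF(I,I+k-b)$ has energy
\[
\cE_I(f^k)-b\int_I(f^k-\iota)+b^2L-\GG(b1_I).
\]
The expectation of this quantity is therefore at least $v(k-b)$. Taking
$b=L^{-1/4}$ and using (\ref{boundary}), we get
\[
\E\int_I(f^k-\iota)\le\frac{v(k)-v(k-b)}b+bL\le C_kL^{3/4}.
\]
The reflection $e(s)\mapsto-e(-s)$ preserves the law of $\GG$ and exchanges the
problems for $k$ and $-k$. Also $f^{-k}\le f^k$ almost everywhere, by Step 3.
Hence
\begin{equation}
\frac1{2L}\,\E\int_I|f^k-f^{-k}|\le C_kL^{-1/4}. \label{gap}
\end{equation}

\emph{Step 5: uniqueness.} By (\ref{gap}) there is a deterministic $s_L\in(-L,L)$
with
\[
\E\{f^k(s_L+)-f^{-k}(s_L-)\}\le C_kL^{-1/4}.
\]
By translation invariance, the same bound holds at the point zero when $f^{\pm k}$
are defined on the interval $[a,a']=[-L-s_L,L-s_L]$.

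Suppose that $K_a\le k$ and $K_{a'}\le k$. By (\ref{apriori}) and Step 3, every
ground state then lies between $f^{-k}$ and $f^k$ almost everywhere on $[a,a']$.
So the numbers $f(0-)$ and $f(0+)$, as $f$ ranges over all ground states, lie in
$[f^{-k}(0-),f^k(0+)]$. The diameter of this set of numbers thus exceeds $\eta$
with outer probability at most
\[
2\Prob(K>k)+C_kL^{-1/4}/\eta.
\]
Letting $L\to\infty$ and then $k\to\infty$, we see that the diameter is almost
surely zero. By translation, at each fixed point all ground states are almost
surely continuous and equal. Applying this at the rational points gives
uniqueness.

By Lemma \ref{lem:compact}, $f_\alpha(s)$ is the almost sure limit of
$f_{(L)}(s+)$, so it is measurable. Stationarity and symmetry follow from
uniqueness and the invariances of $\GG$. This proves (i).

\emph{Step 6: the case $\alpha=1$.} We may take
$\GG(e)=\int\mathbb{W}\,de=-\int e\,d\mathbb{W}$. Let $X(s)=\mathbb{W}(s)+s^2/2$,
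let $\check X$ be its greatest convex minorant, and let $f$ be the right
derivative of $\check X$. Since $\mathbb{W}(s)=o(s^2)$, we have
$\check X(s)\sim s^2/2$, and convexity gives $f(s)/s\to1$.

Let $\bar f$ be non-decreasing and equal to $f$ outside $I$. Integration by parts
gives
\[
\cE_I(\bar f)-\cE_I(f)=\frac12\int(\bar f-f)^2ds+\int(X-\check X)\,d(\bar f-f).
\]
This is non-negative, because $X-\check X$ is non-negative and vanishes on the
support of $df$. So $f=f_1$, and Brownian scaling gives (ii).

\emph{Step 7: tails.} The upper bound in (iii) follows from (\ref{Ktail}) and
(\ref{apriori}). For the lower bound put $r=200x$, $I=[-r,r]$ and
\[
\mathcal{T}=\{f\in\cF_r:|f-\iota|\le r/100\}.
\]
If $|f_\alpha(s)-s|\le x$ at the $401$ multiples of $x$ in $I$, then
$f_\alpha\in\mathcal{T}$ by monotonicity. By stationarity,
$\Prob(f_\alpha\notin\mathcal{T})\le401\,\Prob(|Z_\alpha|>x)$.

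Let $S=\sup_{\mathcal{T}}|\GG_I|$ and $\xi=\GG(-\iota1_I)$. If
$f_\alpha\in\mathcal{T}$, the zero function is a competitor on $I$, so
$r^3/3+\xi\ge\cE_I(f_\alpha)\ge-S$. Therefore
\[
\Prob(f_\alpha\notin\mathcal{T})\ge\Prob(\xi<-2r^3)-\Prob(S>r^3).
\]
The variance of $\xi$ is at least $2r^{2\alpha+1}/3$, so the first term is at
least $\exp(-4r^{5-2\alpha})$ for large $r$. On $\mathcal{T}$ the variances are at
most $r^{2\alpha+1}/50$, and $\E S\le r^3/2$ for large $r$. By Borell's
inequality, the second term is at most $2\exp(-6r^{5-2\alpha})$. This proves
(iii). \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

We first show that, jointly over dyadic $r$,
\begin{equation}
\cE_{n,r}\Rightarrow\cE_r\quad\text{in }\ell^\infty(\cF_r). \label{weak}
\end{equation}
The means converge uniformly to $Q_r$ by (\ref{mean}). For the centered processes
we check T3, with the $L^2[-r,r]$ semimetric.

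The $j$th summand is at most $\omega(u_j,[-4r\delta,4r\delta])/a_n$ in absolute
value. By (\ref{an}), regular variation and B3(iii),
\[
m_na_n^{-2}\,\E\big[\omega_{4r\delta}^2\,1\{\omega_{4r\delta}>\eta a_n\}\big]\to0.
\]
This is Lindeberg's condition, and it implies the first condition of T3. The
entropy condition follows from (\ref{bracket}). By B3(ii) and (\ref{potter}), the
sum in the last condition is at most
\[
C_r\int|f-\bar f|^{2\beta}d\nu_n\le C_r\big(\|f-\bar f\|_2^2+o(1)\big)^\beta.
\]
The $o(1)$ is uniform, by (\ref{design}) and integration by parts.

By B3(i),
$\operatorname{cov}\{\ell(u,\delta x),\ell(u,\delta y)\}/w(\delta)^2\to\Gamma(x,y)$.
The convergence is locally uniform, since B3(ii) and (\ref{potter}) give
equicontinuity. Using (\ref{an}), (\ref{design}) and Riemann integrability, we get
\[
\operatorname{cov}\{\cE_{n,r}(f),\cE_{n,\bar r}(\bar f)\}\to
\int_{|s|\le r\wedge\bar r}\Gamma\big(f(s)-s,\bar f(s)-s\big)ds.
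\]
The Lindeberg--Feller theorem now gives finite-dimensional convergence, and
(\ref{weak}) follows.

Let $\kappa_n$ be the least dyadic number such that $\hat f_n$ is $r$-flat for all
dyadic $r\in[\kappa_n,\gamma/\delta_n]$. It is tight by Lemma \ref{lem:loc}. So
every subsequence has a further subsequence along which
$(\kappa_n,\varepsilon_n,(\cE_{n,r})_r)$ converges in law to a tight limit
$(\kappa,0,(\cE_r)_r)$.

By the representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4 and
Addendum 1.10.5), we may assume that this convergence is almost sure. The new
versions are compositions with measure-preserving maps into the original
probability spaces, so $\hat f_n$ keeps its law, its flatness and its minimality.
The hypotheses of Lemma \ref{lem:compact} then hold almost surely. That lemma and
Theorem \ref{th:limit}(i) give $\hat f_n(s)\to f_\alpha(s)$ almost surely for each
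fixed $s$. The limit law does not depend on the subsequence, so the theorem
follows. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

By Minkowski's inequality,
\[
\ell(u,\varepsilon x)/\varepsilon=-\int_0^x\psi(u-\varepsilon y)dy\to-x\psi(u)
\quad\text{in }L^2.
\]
Hence B2 forces $\E\psi(u)=0$, and B3(i) holds with $\alpha=1$. The bound
$\omega(u,J)\le\int_J|\psi(u-\theta)|d\theta$ gives B3(ii). It also shows that
$\omega_\varepsilon/\varepsilon$ is dominated by variables which converge in $L^2$
to $2|\psi(u)|$, and this gives B3(iii). Relation (\ref{delta}) becomes
$\delta_n^3\sim\mu_0'\tau^2/(nh)$. Now apply Theorems \ref{th:main} and
\ref{th:limit}(ii). \hfill$\square$

\subsection{Proof of Theorem \ref{th:scale}}

Absorbing $\sigma_0$ into $\rho$, we take $\sigma_0=1$. For $\sigma\in[1/2,2]$ put
\[
\ell_\sigma(u,\theta)=\sigma\{\rho((u-\theta)/\sigma)-\rho(u/\sigma)\}
=-\int_0^\theta\psi((u-y)/\sigma)dy.
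\]
Define $M_\sigma$ and $\cE_{n,r}^\sigma$ with $\ell_\sigma$ in place of $\ell$. By
symmetry $M_\sigma'(0)=0$. Moreover
\[
M_\sigma''(\theta)=\int\psi'(y)g(\theta+\sigma y)dy
\]
is continuous in $(\theta,\sigma)$, because translations and dilations are
continuous in $L^1$. So $A=\E\psi'(u)$, and $M_\sigma(\theta)/\theta^2\to A/2$ as
$(\theta,\sigma)\to(0,1)$.

Since $\psi'=0$ almost everywhere on $\{\psi=0\}$, the inequality $A>0$ implies
$\E\psi^2(u)>0$. As $\psi$ is bounded and continuous, the proof of Corollary
\ref{cor} gives B3 for $\ell_1$. It is now enough to prove (\ref{cons}),
(\ref{allscales}) and (\ref{weak}) for the criterion $\ell_{\hat\sigma_n}$, because
the other steps do not involve the loss.

\emph{Consistency.} The loss is Lipschitz, non-decreasing in $|x|$, and concave on
$[k_0,\infty)$. Hence
\[
|\rho(x)-\rho(y)|\le\rho(k_0+|x-y|)\le C+\rho(x-y).
\]
In particular $\rho(2\theta)\le C+2\rho(\theta)$, and so
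$|\ell_\sigma(u,\theta)|\le C\Lambda(\theta)$ with $\Lambda=1+\rho$. Concavity
also gives $x\psi(x)\le2\rho(x)$ for $x\ge2k_0$. Thus
$\rho((u-\theta)/\sigma)/\rho(\theta)\to1$ as $|\theta|\to\infty$ and
$\sigma\to1$.

In this limit $\ell_\sigma(u,\theta)/\Lambda(\theta)$ tends to one if $\rho$ is
unbounded. If $\rho$ is bounded, it tends to
$(\rho(\infty)-\rho(u))/(1+\rho(\infty))$, which has positive mean because
$0<M(1)\le\rho(\infty)-\E\rho(u)$. So B1 holds, uniformly for $\sigma$ near one.

Step 3 of Section \ref{pf:loc} now applies with three changes. The infimum
defining $Y_T$ is also taken over $|\sigma-1|\le1/T$. The end terms are bounded
below by $-2\rho(2u_j)$. For $|y_j|\le T$ we replace $\ell_{\hat\sigma_n}$ by
$\ell_1$, at a total cost of $Cn|\hat\sigma_n-1|=o_P(n)$. The last bound comes
from
\begin{equation}
|\psi(x/\sigma)-\psi(x/\bar\sigma)|\le C|\sigma-\bar\sigma|, \label{sigmalip}
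\end{equation}
which holds because $x\psi'(x)$ is bounded. This proves (\ref{cons}).

\emph{Local criteria.} Choose $\eta_n\downarrow0$ with
$\Prob(|\hat\sigma_n-1|>\eta_n)\to0$, and consider only $|\sigma-1|\le\eta_n$. The
expansion of $M_\sigma$ gives (\ref{mean}) for $\cE_{n,r}^\sigma$, uniformly in
these $\sigma$. By (\ref{sigmalip}), $D_\sigma=\ell_\sigma-\ell_1$ satisfies
\[
|D_\sigma(u,\theta)-D_{\bar\sigma}(u,\bar\theta)|\le
C\eta_n|\theta-\bar\theta|+C|\theta|\,|\sigma-\bar\sigma|.
\]
The functions $D_\sigma(u,\delta(f(s)-\mu_n(s)))$, indexed by $\sigma$ and
$f\in\cF_r$, therefore have envelope $C\eta_nr\delta$. By T1 and a partition of
the range of $\sigma$, they are covered by $\exp(C/\varepsilon)$ brackets of size
$\varepsilon\eta_nr\delta$. The argument for (\ref{noise}) bounds the expected
supremum over $(\sigma,f)$ of the centered difference
$\cE_{n,r}^\sigma-\cE_{n,r}$ by $C\eta_nr^{3/2}$. Hence (\ref{allscales}) and
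(\ref{weak}) hold for $\cE_{n,r}^{\hat\sigma_n}$. \hfill$\square$

\subsection{Verification of Example \ref{ex:lp}\label{pf:lp}}

Since $|\ell(u,\theta)|\le|\theta|^p$, and $\ell(u,\theta)/|\theta|^p\to1$ as
$|\theta|\to\infty$, B1 holds with $\Lambda(\theta)=1+|\theta|^p$.

The score $\psi(x)=p\operatorname{sign}(x)|x|^{p-1}$ lies in $L^1+L^\infty$, and
$g'\in L^1\cap L^\infty$. By Fubini's theorem
$M''(\theta)=-\int\psi(x)g'(x+\theta)dx$. This is continuous and equals $A>0$ at
zero. The formula in Remark \ref{rem:unimodal} then gives B2.

Let $p>1/2$. The function $\psi1_{[-1,1]}$ is in $L^2(\mathbb{R})$, the rest of
$\psi$ is bounded and almost everywhere continuous, and $g$ is bounded. So
Corollary \ref{cor} applies.

Let $p\le1/2$ and put $q(z)=(|z-1|^p-|z|^p)^2$, so that $q(z)\sim p^2|z|^{2p-2}$
at infinity. For $d>0$,
\begin{equation}
\E\{\ell(u,a+d)-\ell(u,a)\}^2=d^{2p+1}\int q(z)\,g(a+zd)\,dz. \label{variogram}
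\end{equation}
If $p<1/2$, the integral tends to $g(0)c_p$ as $a,d\to0$, by dominated
convergence. If $p=1/2$, then $\int_{|z|\le\eta/d}q\sim\frac12\log(1/d)$ for each
$\eta>0$, while the region $|z|>\eta/d$ contributes at most $C/\eta$ to the
integral in (\ref{variogram}). By continuity of $g$, that integral is asymptotic
to $\frac12g(0)\log(1/d)$. Thus (\ref{variogram}) is asymptotic to $w(d)^2$ as
$a,d\to0$, where
\[
w(d)^2=
\begin{cases}
g(0)c_p\,d^{2p+1}, & p<1/2,\\
\frac12g(0)\,d^2\log(1/d), & p=1/2.
\end{cases}
\]
Since $M(\varepsilon x)=O(\varepsilon^2)=o(w(\varepsilon))$, B3(i) holds with
$\alpha=p+1/2$.

For $u\notin J=[a,a+d]$ we have $\omega(u,J)=|\ell(u,a+d)-\ell(u,a)|$. The event
$u\in J$ contributes at most $g(0)d^{2p+1}$ to $\E\,\omega(u,J)^2$. This gives
B3(ii). Finally, $\omega_\varepsilon\le(2\varepsilon)^p$ and
$w(\varepsilon)/\varepsilon\to\infty$, so the indicator in B3(iii) vanishes for
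small $\varepsilon$. Solving (\ref{delta}) gives the table. \hfill$\square$

\bigskip
\noindent{\Large\textbf{References}}\bigskip

\noindent Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched
randomness on first-order phase transitions. \emph{Comm. Math. Phys.},
\textbf{130}, 489--528.

\noindent \'Alvarez, E.E. and Yohai, V.J. (2012). M-estimators for isotonic
regression. \emph{J. Statist. Plann. Inference}, \textbf{142}, 2351--2368.
arXiv:1105.5065.

\noindent Bach, F. (2018). Efficient algorithms for non-convex isotonic regression
through submodular optimization. \emph{Adv. Neural Inf. Process. Syst.},
\textbf{31}.

\noindent Banerjee, M. (2007). Likelihood based inference for monotone response
models. \emph{Ann. Statist.}, \textbf{35}, 931--956.

\noindent Brunk, H.D. (1970). Estimation of isotonic regression. In
\emph{Nonparametric Techniques in Statistical Inference}, 177--195. Cambridge
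Univ. Press.

\noindent Cattaneo, M.D., Jansson, M. and Nagasawa, K. (2024). Bootstrap-assisted
inference for generalized Grenander-type estimators. \emph{Ann. Statist.},
\textbf{52}, 1509--1533.

\noindent Chatterjee, S. and Ghoshal, D. (2026). Pointwise minmax representations
for total variation denoising on graphs. arXiv:2611.25287.

\noindent Dembin, B., Elboim, D., Hadas, D. and Peled, R. (2024). Minimal surfaces
in random environment. arXiv:2401.06768.

\noindent Dembin, B., Elboim, D. and Peled, R. (2025). Minimal surfaces in
strongly correlated random environments. arXiv:2504.10379.

\noindent Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). Optimal convex
M-estimation via score matching. arXiv:2403.16688.

\noindent Han, Q. and Kato, K. (2022). Berry--Esseen bounds for Chernoff-type
nonstandard asymptotics in isotonic regression. \emph{Ann. Appl. Probab.},
\textbf{32}, 1459--1498.

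\noindent Huber, P.J. (1967). The behavior of maximum likelihood estimates under
nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.}, \textbf{1}, 221--233.

\noindent Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann.
Statist.}, \textbf{18}, 191--219.

\noindent Lai, P.Y. and Lee, S.M.S. (2005). An overview of asymptotic properties
of $L_p$ regression under general classes of error distributions. \emph{J. Amer.
Statist. Assoc.}, \textbf{100}, 446--458.

\noindent Lim, C.H. (2018). An efficient pruning algorithm for robust isotonic
regression. \emph{Adv. Neural Inf. Process. Syst.}, \textbf{31}, 219--229.

\noindent Mallick, S., Sarkar, S. and Kuchibhotla, A.K. (2023). Generalized
asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

\noindent Prakasa Rao, B.L.S. (1968). Estimation of the location of the cusp of a
continuous density. \emph{Ann. Math. Statist.}, \textbf{39}, 76--87.

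\noindent Topkis, D.M. (1978). Minimizing a submodular function on a lattice.
\emph{Oper. Res.}, \textbf{26}, 305--321.

\noindent van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer, New York.

\noindent Wang, Y. and Huang, J. (2002). Limiting distribution for monotone median
regression. \emph{J. Statist. Plann. Inference}, \textbf{107}, 281--287.

\noindent Westling, T. and Carone, M. (2020). A unified study of nonparametric
inference for monotone functions. \emph{Ann. Statist.}, \textbf{48}, 1001--1024.

\noindent Wright, F.T. (1981). The asymptotic behavior of monotone regression
estimates. \emph{Ann. Statist.}, \textbf{9}, 443--448.

\end{document}
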